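# Short Hardness Proofs for Policy Portfolios in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy portfolio for a robust Markov decision process is a finite set of memoryless randomized policies. Its robust regret is the largest amount, over all admissible dynamics, by which its best member falls short of optimal. Engelen, Junges, Pérez and Suilen (2026) proved that synthesizing a low-regret portfolio of unary-bounded size is $\exists\forall\mathbb R$-complete. They also proved that certifying a given portfolio is $\forall\mathbb R$-complete under rectangular uncertainty. We give short, direct proofs of both theorems, with all their structural restrictions. The synthesis reduction has one state per variable occurrence in a polynomial, plus three further states and some terminals, and its correctness rests on one estimate. It needs a portfolio of size one, so it also shows that minimizing the regret of a single policy is $\exists\forall\mathbb R$-complete.

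## 1 Introduction

In a robust Markov decision process (RMDP), an adversary called *nature* picks the transition function from a known set (Wiesemann, Kuhn and Rustem 2013). *Robust regret* compares a policy with the best policy for nature's pick (Ahmed et al. 2013). Engelen et al. (2026) extend this measure to *portfolios*, which are credited with the value of their best member. They classify portfolio certification and synthesis in the hierarchy of the theory of the reals.

Their main theorem, on synthesis, has a long proof. It rewrites a polynomial as a family of tests that are affine in the existential variables, and assigns a portfolio member to each test. It must then force the members into distinct roles and make them agree on a witness. We let a single policy evaluate the polynomial, which removes all these steps.

As an example, suppose a policy should produce the number $x^2$. Place two states in series, and let the policy continue from them with probabilities $w_1$ and $w_2$. A run passes both with probability $w_1w_2$, so it remains to enforce $w_1=w_2$. To test this, nature cuts the link between the states and starts the run at either one with equal probability. It pays $q$ for stopping at the first and $-q$ for stopping at the second. The expected payment is $q(w_2-w_1)/2$, which nature can make negative unless $w_1=w_2$.

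Uncertainty sets are convex, so nature can also blend evaluation and test, with weights $\lambda$ and $1-\lambda$. The blend may cost an honest policy up to $\lambda(1-\lambda)$. Regret lets us cancel this loss. We add two actions that bet on $\lambda=0$ and on $\lambda=1$. They fix the optimal value at $2$ when $\lambda\in\{0,1\}$, and leave it at least $\lambda(1-\lambda)$ lower in between. Table 1 lists the resulting proofs.

| Task | Complexity | Steps in Engelen et al. (2026) | Steps here |
|---|---|---|---|
| Certify a portfolio (rectangular) | $\forall\mathbb R$-complete | residual normal form, Łojasiewicz bound, shared-selector evaluator, lift to regret | two copies of one evaluator, a Lipschitz bound |
| Synthesize at most $k$ policies | $\exists\forall\mathbb R$-complete | residual normal form, affine tests, nested evaluators, case mixing, role forcing, witness agreement, ruinous sinks | one chain per monomial, two bets, one estimate |
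| Synthesize one policy | $\exists\forall\mathbb R$-complete | completeness left open | the same reduction |

*Table 1: The classifications and their hardness proofs.*

**Contributions.**

1. We give a short proof of the synthesis theorem of Engelen et al. (their Theorem 9), strengthened to budget $k=1$ (Theorem 3).
2. We give a short proof of their rectangular certification theorem (their Theorems 1 and 3; our Theorem 2).

Section 3 states the results and sketches the ideas. The appendices contain complete proofs, which use no lemma of Engelen et al.

### Related Work

Several ingredients come from Engelen et al. (2026). They start synthesis from the same complete problem, represent monomials by chains, and let nature audit copies of a variable. Our bets adapt their auxiliary actions, and our term $\lambda(1-\lambda)$ does the job of the quadratic correction in their scores. The difference is that the bets now supply this correction themselves. Our certification model keeps their selector and decoder states, and reduces their bonus construction to one action. The membership proof is essentially theirs. Encodings of polynomials by chains go back to work on parametric Markov models (Chonev 2019; Junges et al. 2021).

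The closest later work is Suilen and Pérez (2026, Theorem 45). Adapting the polynomial evaluator of Engelen et al., they show that it is $\exists\forall\mathbb R$-complete to decide whether a memoryless policy, or a controller with unary-bounded memory, guarantees a given robust *value*. Single-policy hardness was therefore known for that objective, whereas our subject is regret. We do not use their theorem. We have compared our work with its statement but not with its proof, so we claim no priority for giving each variable occurrence its own decision state.

## 2 Problem Statement

An *RMDP* is a tuple $(S,A,\mathcal U,R,s_\iota,\gamma)$. It has finite sets of states $S$ and actions $A$, rewards $R\colon S\times A\to\mathbb Q$, an initial state $s_\iota$ and a discount $\gamma\in(0,1)$. The set $\mathcal U$ is a nonempty polytope of transition functions, given by rational linear inequalities. Its elements $u$ are *realizations*. A pair $(s,a)$ is a *choice*, and the distribution $u(s,a,\cdot)$ is its *row*.

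Policies are memoryless and randomized. The discounted value $V_u^\pi$ of a policy $\pi$ is the unique solution $v$ of

$$v(s)=\sum_{a}\pi(s)(a)\Big(R(s,a)+\gamma\sum_{s'}u(s,a,s')\,v(s')\Big)\qquad(s\in S).\tag{1}$$

The optimal value $V_u^*$ is attained by a memoryless deterministic policy (Puterman 1994).

**Subclasses of RMDPs.** An RMDP is *$(s,a)$-rectangular* if $\mathcal U$ is a product of sets of rows, one set per choice. A choice is *uncertain* if its row depends on $u$. It is *two-successor* if all its rows are supported on the same two states. An RMDP is *acyclic* if the only cycles of possible transitions are self-loops at absorbing states.

**Robust regret.** A *portfolio* is a finite nonempty set $\Pi$ of policies. Put

$$\operatorname{Rreg}(\Pi)=\sup_{u\in\mathcal U}\Big(V_u^*(s_\iota)-\max_{\pi\in\Pi}V_u^\pi(s_\iota)\Big),\qquad \rho_k=\inf_{|\Pi|\le k}\operatorname{Rreg}(\Pi).$$

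## 3 Computational Complexity

### 3.1 Complexity Preliminaries

Rational inputs are written in binary, and the budget $k$ in unary. The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to the truth of universal, respectively existential-universal, sentences over the reals. We use two standard hard problems.

**Fact 1.** *Let $F$ be a rational polynomial of degree at most 16, given as a list of monomials.*

*(a) Deciding $\forall y\in[0,1]^m\colon F(y)\ge0$ is $\forall\mathbb R$-hard.*

*(b) Deciding $\exists x\in[0,1]^n\ \forall y\in[0,1]^m\colon F(x,y)\ge0$ is $\exists\forall\mathbb R$-hard.*

Part (a) is due to Ouaknine and Worrell (2014, Theorem 5.1), already for degree four. Part (b) is the complement of the bounded closed problem $\forall x\,\exists y\colon F(x,y)<0$ of Schaefer and Štefankovič (2024, Section 2.3; Proposition 2.11 in the arXiv version). An affine substitution moves their cubes $[-1,1]^n$ to $[0,1]^n$, at polynomial cost since the degree is bounded.

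### 3.2 Regret Certification

**Problem 1 (Portfolio-regret certification).** Given an RMDP, a portfolio $\Pi$ with rational probabilities and $t\in\mathbb Q$, decide whether $\operatorname{Rreg}(\Pi)\le t$.

We state the upper bound together with the one for synthesis, which is defined in Section 3.3.

**Theorem 1 (Membership).** *Certification is in $\forall\mathbb R$, and bounded portfolio synthesis is in $\exists\forall\mathbb R$. The infimum $\rho_k$ is attained.*

Both formulas quantify over solutions of (1). See Appendix B.

**Theorem 2.** *Portfolio-regret certification is $\forall\mathbb R$-complete. It is hard already for deterministic portfolios in acyclic $(s,a)$-rectangular RMDPs whose uncertain choices are two-successor, with $\gamma=\frac12$ and $t=2$.*

*Proof sketch.* Nature assigns a number to every variable occurrence of $F$, in each of two independent copies. Each member evaluates $F$ in one copy and collects a discrepancy between two occurrences in the other. Some member evaluates the more consistent copy and collects the largest discrepancy of the other copy, which pays for its evaluation error. See Appendix C. ∎

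### 3.3 Minimal Robust Regret & Bounded Synthesis

**Problem 2 (Bounded portfolio synthesis).** Given an RMDP, a unary budget $k\ge1$ and $t\in\mathbb Q$, decide whether $\rho_k\le t$.

The case $k=1$ is called *minimal robust regret*.

**Theorem 3.** *Bounded portfolio synthesis is $\exists\forall\mathbb R$-complete under general rational polytopic uncertainty. It is hard already for $k=1$, $t=2$, $\gamma=\frac12$ and acyclic RMDPs with three actions whose uncertain choices are two-successor. In particular, minimal robust regret is $\exists\forall\mathbb R$-complete.*

*Proof sketch.* Every monomial of $F$ becomes a chain. The policy supplies the factors $x_i$, and nature supplies the factors $y_\ell$. At $\lambda=1$ the model evaluates $F$, and at $\lambda=0$ it tests that the occurrences of each $x_i$ agree. At these two ends the bets make the optimal value $2$, so regret at most $2$ means nonnegative value. In between, the optimal value drops by at least as much as an honest policy can lose. See Appendix D. ∎

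## 4 Conclusion

Both classifications follow from writing a polynomial as a set of chains and checking that repeated variables receive equal values. For synthesis, one policy already carries the full hardness. That reduction couples different rows, so it leaves the complexity of synthesis under rectangular uncertainty open.

## References

Ahmed, A.; Varakantham, P.; Adulyasak, Y.; and Jaillet, P. 2013. Regret based robust solutions for uncertain Markov decision processes. In *NIPS*.

Chonev, V. 2019. Reachability in augmented interval Markov chains. In *Reachability Problems*.

Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Junges, S.; Katoen, J.-P.; Pérez, G. A.; and Winkler, T. 2021. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences* 119.

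Ouaknine, J.; and Worrell, J. 2014. Ultimate Positivity is decidable for simple linear recurrence sequences. In *ICALP*. arXiv:1309.1914.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Schaefer, M.; and Štefankovič, D. 2024. Beyond the existential theory of the reals. *Theory of Computing Systems* 68. arXiv:2210.00571.

Suilen, M.; and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Mathematics of Operations Research* 38(1).

## A Conventions and Primitives

**Terminals.** Both reductions use $\gamma=\frac12$. A *terminal with payoff $z$* is a state at which every action loops and earns $z/2$, so that its value is $z$. We write $\langle z\rangle$ for such a state. All other rewards are zero. An action at a nonterminal state is therefore worth half the expected value of its successor.

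**Polynomials.** Take a sentence from Fact 1. Let $F$ have $N$ terms, where term $\nu$ is a coefficient $c_\nu$ times a list of $d_\nu$ variables, with repetitions. We make three changes, none of which affects the truth of the sentence.

1. Add terms with coefficient zero so that every variable occurs. In case (b), also ensure $n\ge1$.
2. Multiply $F$ by $y_0^2$ for a new universal variable $y_0$, counted from now on among the $y$. Then every term contains $y_0$ twice.
3. Divide $F$ by a positive integer so that $\sum_\nu4^{d_\nu}|c_\nu|\le1$.

An *occurrence* $j$ is a position in one of the $N$ lists, and $J_\nu$ is the set of occurrences in term $\nu$. Given a number $w_j\in[0,1]$ for every occurrence, put

$$\widetilde F(w)=\sum_{\nu=1}^N c_\nu\prod_{j\in J_\nu}w_j .$$

If each $w_j$ is the value of the variable at $j$, then $\widetilde F(w)$ is the value of $F$.

## B Proof of Theorem 1: Membership for Certification and Synthesis

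*Proof.* Let $\Pi=\{\pi_1,\dots,\pi_k\}$. Then $\operatorname{Rreg}(\Pi)\le t$ is equivalent to the following statement. For all $u\in\mathcal U$, all policies $\pi_0$, and all vectors $v_0,\dots,v_k$ such that each $v_i$ solves (1) for $\pi_i$ and $u$,

$$\bigvee_{i=1}^k\ v_0(s_\iota)-v_i(s_\iota)\le t .$$

This is a universal formula of polynomial size, which settles certification.

For fixed $u$, the solution of (1) depends continuously on the policy. Thus $\operatorname{Rreg}(\{\pi_1,\dots,\pi_k\})$ is a supremum of continuous functions of $(\pi_1,\dots,\pi_k)$, and so it is lower semicontinuous. It attains its minimum $\rho_k$ on the compact set of $k$-tuples of policies. Hence $\rho_k\le t$ holds exactly when there exist policies $\pi_1,\dots,\pi_k$ satisfying the formula above. Since $k$ is unary, this existential-universal sentence has polynomial size. ∎

## C Proof of Theorem 2: Rectangular Portfolio Certification

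Start from Fact 1(a), prepared as in Appendix A. A *pair* is an ordered pair $(j,j')$ of distinct occurrences of the same variable. Pairs exist because $y_0$ occurs twice. For $h\in\{1,2\}$, put $\bar h=3-h$.

**Definition 1 (Certification RMDP).** Besides $s_\iota$ and the terminals, there are states $s^h_j$ and $o^h_j$ for each $h\in\{1,2\}$ and each occurrence $j$. Nature chooses all the numbers $w^h_j\in[0,1]$ independently.

- At $s^h_j$, action $\mathsf{go}$ leads to $o^h_j$ with probability $w^h_j$, and otherwise to $\langle0\rangle$.
- At $o^h_j$, actions $\mathsf{plus}$ and $\mathsf{minus}$ lead to $\langle1\rangle$ and $\langle-1\rangle$. Action $\mathsf{go}$ leads to $s^h_{j^+}$, where $j^+$ is the next occurrence in the same term. If $j$ is last in term $\nu$, it leads to $\langle4^{d_\nu}c_\nu\rangle$ instead.
- At $s_\iota$, action $\mathsf{cash}$ leads to $\langle4\rangle$. For each $h$ and each pair $(j,j')$, action $a_{h,j,j'}$ moves uniformly to one of $N+2$ states: the first states of the $N$ terms in copy $h$, and the states $s^{\bar h}_j$ and $s^{\bar h}_{j'}$.
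- Every other choice at a nonterminal state leads to $\langle0\rangle$.

The portfolio $\Pi$ has a member $\pi_{h,j,j'}$ for each action $a_{h,j,j'}$. This member plays $a_{h,j,j'}$ at $s_\iota$, $\mathsf{plus}$ at $o^{\bar h}_j$, $\mathsf{minus}$ at $o^{\bar h}_{j'}$, and $\mathsf{go}$ everywhere else.

The instance is computable in polynomial time, acyclic, and has a deterministic portfolio. Each $w^h_j$ appears in just one row, which has two successors, so the RMDP is $(s,a)$-rectangular.

*Proof of Theorem 2.* Membership is Theorem 1. For hardness, note that $\mathsf{cash}$ is worth $2$, while the other actions at $s_\iota$ reach only payoffs in $[-1,1]$. Hence $V_u^*(s_\iota)=2$ for all $u$. So $\operatorname{Rreg}(\Pi)\le2$ exactly when, at every realization, some member has nonnegative value.

Passing an occurrence takes two steps and multiplies the value by $w^h_j/4$. The value of $\pi_{h,j,j'}$ at $s_\iota$ is therefore

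$$\frac1{2(N+2)}\Big(\widetilde F(w^h)+\tfrac14\big(w^{\bar h}_j-w^{\bar h}_{j'}\big)\Big).\tag{2}$$

Suppose $F(y)<0$ for some $y$. Let both copies give each occurrence the value of its variable under $y$. Then (2) is negative for every member.

Suppose instead that $F\ge0$ on the cube, and fix a realization. Let $\delta_h\ge0$ be the maximum of $w^h_j-w^h_{j'}$ over all pairs, and choose $h$ with $\delta_h\le\delta_{\bar h}$. Define $y$ by reading one occurrence of each variable in copy $h$. Every $w^h_j$ is then within $\delta_h$ of the value of its variable. A product of $d$ numbers in $[0,1]$ changes by at most $d\delta_h$ when each factor changes by at most $\delta_h$. Since $d\le4^{d-1}$,

$$\widetilde F(w^h)\ \ge\ F(y)-\delta_h\sum_\nu d_\nu|c_\nu|\ \ge\ -\tfrac14\delta_h .$$

Thus (2) is nonnegative for a pair $(j,j')$ that attains $\delta_{\bar h}$. ∎

## D Proof of Theorem 3: Bounded Portfolio Synthesis

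Start from Fact 1(b), prepared as in Appendix A. Let $X_i$ be the set of occurrences of $x_i$, and let $X=\bigcup_iX_i$.

### D.1 The Synthesis RMDP

**Definition 2 (Synthesis RMDP).** The nonterminal states are $s_\iota$, $s_{\rm eval}$, $s_{\rm test}$ and the occurrences. For an occurrence $j$ in term $\nu$, let $j^+$ be the next occurrence in that term. If $j$ is last, let $j^+$ be a fresh terminal with payoff $2^{d_\nu}c_\nu$. The actions are $\mathsf{go}$, $b_0$ and $b_1$.

Nature chooses $\lambda\in[0,1]$, a point $y$ of the unit cube, and numbers $(q_j)_{j\in X}$ with

$$|q_j|\le1-\lambda\quad(j\in X),\qquad\qquad\sum_{j\in X_i}q_j=0\quad(1\le i\le n).$$

These parameters determine the rows as follows.

| State | Action | Successor |
|---|---|---|
| $s_\iota$ | $\mathsf{go}$ | $s_{\rm eval}$ with probability $\lambda$, else $s_{\rm test}$ |
| $s_\iota$ | $b_0$ | $\langle-8\rangle$ with probability $\lambda$, else $\langle4\rangle$ |
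| $s_\iota$ | $b_1$ | $\langle4\rangle$ with probability $\lambda$, else $\langle-8\rangle$ |
| $s_{\rm eval}$ | any | uniform over the first occurrences of the $N$ terms |
| $s_{\rm test}$ | any | uniform over $X$ |
| occurrence $j$ of $y_\ell$ | any | $j^+$ with probability $y_\ell$, else $\langle0\rangle$ |
| $j\in X$ | $\mathsf{go}$ | $j^+$ with probability $\lambda$, else $\langle0\rangle$ |
| $j\in X$ | $b_0$, $b_1$ | $\langle1\rangle$ with probability $(1+q_j)/2$, else $\langle-1\rangle$ |

The model is acyclic, and its uncertain choices are two-successor. Every transition probability is affine in the parameters, and every parameter is an affine function of one transition probability. Substitution therefore describes $\mathcal U$ by polynomially many rational linear inequalities, and the construction takes polynomial time.

### D.2 Action Values

Fix a policy $\pi$ and a realization $u=(\lambda,y,q)$, and write $V=V_u^\pi$. Put $w_j=\pi(j)(\mathsf{go})$ for $j\in X$, and $w_j=y_\ell$ for an occurrence $j$ of $y_\ell$. Every state other than $s_\iota$, $\langle4\rangle$ and $\langle-8\rangle$ reaches only payoffs in $[-1,1]$, so $|V|\le1$ there.

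At $s_\iota$, the actions $b_0$, $b_1$ and $\mathsf{go}$ are worth, respectively,

$$2-6\lambda,\qquad 2-6(1-\lambda),\qquad G:=\tfrac12\big(\lambda V(s_{\rm eval})+(1-\lambda)V(s_{\rm test})\big)\le\tfrac12 .$$

All three are at most $2-\lambda(1-\lambda)$, whatever $\pi$ is. Hence

$$V_u^*(s_\iota)\le2-\lambda(1-\lambda),\qquad\text{with equality when }\lambda\in\{0,1\}.\tag{3}$$

**Lemma 4 (Value of $\mathsf{go}$).** *For every policy and every realization,*

$$G=\frac{\lambda}{4N}\,\widetilde F(w)-\frac{1-\lambda}{8|X|}\sum_{j\in X}w_jq_j+\varepsilon,\qquad\text{where }|\varepsilon|\le\lambda(1-\lambda).$$

*Proof.* An occurrence $j\notin X$ has $V(j)=\frac12w_jV(j^+)$. An occurrence $j\in X$ has

$$V(j)=\tfrac12\big(\lambda w_jV(j^+)+(1-w_j)q_j\big).\tag{4}$$

Since $|q_j|\le1-\lambda$ and $|V(j^+)|\le1$, in both cases $V(j)$ is within $\frac12(1-\lambda)$ of $\frac12w_jV(j^+)$. Unroll this along term $\nu$. Each step at least halves the errors that follow it, so the value of the first occurrence is within $1-\lambda$ of $c_\nu\prod_{j\in J_\nu}w_j$. Averaging over the terms and discounting once gives

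$$\Big|V(s_{\rm eval})-\frac{\widetilde F(w)}{2N}\Big|\le\frac{1-\lambda}2 .$$

Next, average (4) over $X$, discount once, and use $\sum_{j\in X}q_j=0$. This gives

$$\Big|V(s_{\rm test})+\frac1{4|X|}\sum_{j\in X}w_jq_j\Big|\le\frac\lambda4 .$$

Insert both bounds into the definition of $G$. The total error is at most $\frac38\lambda(1-\lambda)$. ∎

### D.3 Correctness

*Proof of Theorem 3.* By Theorem 1, the problem is in $\exists\forall\mathbb R$ and $\rho_1$ is attained. It remains to show that the sentence $\exists x\,\forall y\colon F(x,y)\ge0$ is true exactly when some policy has regret at most $2$.

Let $x$ be a witness. Let $\pi$ play $\mathsf{go}$ at $s_\iota$, and play $\mathsf{go}$ with probability $x_i$ at each $j\in X_i$. At every realization,

$$\widetilde F(w)=F(x,y)\ge0,\qquad\qquad\sum_{j\in X}w_jq_j=\sum_ix_i\sum_{j\in X_i}q_j=0 .$$

Lemma 4 gives $V_u^\pi(s_\iota)\ge-\lambda(1-\lambda)$. By (3), the regret of $\pi$ is at most $2$.

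Conversely, let $\pi$ have regret at most $2$. By (3), $V_u^\pi(s_\iota)\ge0$ at every realization with $\lambda\in\{0,1\}$. At these realizations Lemma 4 holds with $\varepsilon=0$. We apply this three times.

1. *The policy does not bet.* Let $p_0$ and $p_1$ be its probabilities of $b_0$ and $b_1$ at $s_\iota$. Take $y=0$ and $q=0$. Every term contains $y_0$, so $G=0$ for both $\lambda=0$ and $\lambda=1$. These two realizations give $2p_0-4p_1\ge0$ and $2p_1-4p_0\ge0$, whose sum forces $p_0=p_1=0$. Hence $G\ge0$ whenever $\lambda\in\{0,1\}$.

2. *Occurrences agree.* Let $j,j'\in X_i$ be distinct. Take $\lambda=0$, $q_j=1$, $q_{j'}=-1$, and all other entries of $q$ zero. Then $G\ge0$ says $w_j\le w_{j'}$. By symmetry, $w$ has a single value $x_i\in[0,1]$ on $X_i$, and this value depends only on $\pi$.

3. *The common values form a witness.* Take $\lambda=1$, $q=0$ and any $y$. Then $G\ge0$ says $F(x,y)\ge0$. ∎
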